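# Transfer Rates for Every Convex Model under Covariate-Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier meant for a target distribution $Q$ is often trained mostly on labels from a source distribution $P$. Under covariate-shift, Kpotufe and Martinet determined the minimax excess error in terms of a transfer-exponent $\gamma$, when the regression function lies in a Hölder ball of order at most one.

We replace the Hölder ball by an arbitrary convex, symmetric, totally bounded model. For *every* pair of marginals, the minimax excess error from $n$ labels lies between the largest term and the sum of one sequence of $O(\log n)$ localized entropy numbers, up to universal constants. Both ends are attained. We deduce the minimax rate, up to logarithmic factors, for every such model meeting a mild cutoff condition, every finite positive transfer-exponent, and every Tsybakov noise exponent. Throughout, the learner is allowed to know the two marginals.

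In concrete models the logarithms often disappear. For Sobolev balls $W^{s,p}$ with $d/p<s\le1$, the rate of Kpotufe and Martinet remains exact whenever $\gamma<sp-d$. Above this threshold the exponent changes, and the two samples together can be polynomially better than either alone.

## 1. Introduction

Labels from the population of interest are often scarce, while labels from a related population are plentiful. One then wants to know what accuracy can be reached with $n_P$ source labels and $n_Q$ target labels. We study this question for classification under *covariate-shift*, where the two populations share a regression function but have different marginals $P_X$ and $Q_X$.

Kpotufe and Martinet [1] answered it for $\alpha$-Hölder regression functions, $\alpha\le1$. Suppose that $P_X(B(x,r))\gtrsim r^\gamma Q_X(B(x,r))$, that the target support has covering dimension $d$, and that the noise exponent is $\beta$. Their minimax rate is then
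$$\Big(n_P^{d_0/(d_0+\gamma/\alpha)}+n_Q\Big)^{-(1+\beta)/d_0},\qquad d_0=2+\beta+d/\alpha. \tag{1.1}$$
This is their regime (BCN). In their regime (DM), where target balls have mass $\gtrsim r^d$, one takes $d_0=2+d/\alpha$.

Their upper-bound rests on local averaging. Other models, such as Sobolev balls, kernel classes, additive models and norm-bounded shallow networks, tie together the values at distant points, and local averaging no longer describes what can be learned. Classical entropy theory does not apply directly either, because information is measured under one distribution and error under another.

We give a theory that uses only the convexity and symmetry of the model. Consider the regression functions that the training data distinguish from pure noise by at most about $k$ bits, and ask how well they can be classified on the target with $k$ bits of advice. Each $k$ yields a lower-bound. Our main step is to show that the *sum of these lower-bounds over dyadic $k$ is an upper-bound*.

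### Detailed Results and Related Work

Theorems 1 and 2 each have two parts. The first concerns one arbitrary pair of marginals. The second concerns all pairs with transfer-exponent $\gamma$, and extends (BCN) to convex models. Theorem 3 works out Sobolev balls and contains (1.1) on the cube, with no logarithm. The (DM) upper-bound follows from the same analysis (Appendix B).

One line of work since [1] refines the measure of shift, through averaged or localized exponents [2, 3, 4], design-dependent local rates [5], or integrability of the inverse source density [6]. Higher smoothness is treated in [7] for targets near a manifold, and in [8] for densities that vanish polynomially. These results concern Hölder-type models. Rates in which the sample sizes multiply appear in [5, 6, 8] under conditions on densities. In Theorem 3 they arise as the worst case over a transfer-exponent class.

A second line treats other models. Hanneke and Kpotufe [9] study VC classes with exponents defined through classification errors. Pathak, Wainwright and Xiao [10] obtain sharp bounds for general designs when the model is an ellipsoid and the loss is quadratic.

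A third line is general minimax theory. Without shift, local entropy determines the risk in the metric of the experiment [11, 12, 13]. For a single linear functional over a convex class, a two-point modulus determines it [14, 15]. Our entropy numbers are a localized form of the fractional covering numbers of Chen et al. [16], whose upper and lower-bounds for convex classes differ polynomially.

The lower-bounds below use standard changes of measure and the hypercube scheme of [17, 1]. The upper-bound uses the mutual information inequality of [18, 19], which was combined with chaining in [20]. To our knowledge, its use on repeated conditional means of a posterior difference (Lemma 3) is new, as are the resulting characterizations.

### Paper Outline

Section 2 gives definitions and Section 3 states the results. Lower-bounds are proved in Section 4 and upper-bounds in Section 5. The appendix treats Sobolev balls and further examples.

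## 2. Preliminaries

### 2.1. Basic Distributional Setting

Let $(\mathcal X,\rho)$ be a compact metric space of diameter at most $1$, with closed balls $B(x,r)$. Labels take values in $\{-1,1\}$, and $f(x)=\mathbb E[Y\mid X=x]$ is the same under $P$ and $Q$. Thus $f=2\eta-1$ in the notation of [1]. We write $\nu(g)=\int g\,d\nu$.

**Definition 1.** A **model** is a nonempty set $\mathcal F$ of Borel functions $\mathcal X\to[-1,1]$ that is convex, symmetric ($\mathcal F=-\mathcal F$), and totally bounded in the supremum norm.

### 2.2. Classifiers under Transfer

The learner receives $n_P$ draws from $P$ and $n_Q$ draws from $Q$, all independent, with $n=n_P+n_Q\ge1$. It may be randomized. The excess error of a classifier $h$ is
$$\mathcal E_Q(h)=\int|f|\,\mathbf 1\{hf<0\}\,dQ_X .$$
The **noise condition** with parameters $\beta\ge0$ and $C_\beta>0$ is
$$Q_X(0<|f|\le t)\le C_\beta t^\beta\qquad\text{for all }t>0. \tag{2.1}$$
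As in the lower-bound of [1], the learner may know $P_X$ and $Q_X$. We set
$$R(P_X,Q_X)=\inf_{\hat h}\sup_{f\in\mathcal F}\mathbb E\,\mathcal E_Q(\hat h),$$
and write $R_\beta(P_X,Q_X)$ when the supremum is restricted to those $f$ satisfying (2.1).

### 2.3. Transfer Entropies (from $P_X$ to $Q_X$)

The training data enter through
$$\mu=n_PP_X+n_QQ_X,\qquad \mathcal F_k=\{f\in\mathcal F:\mu(f^2)\le k\}.$$
To account for (2.1), we allow classifiers that abstain on all but a mass $w>0$ of the target. Let
$$\mathcal H_w=\{h:\mathcal X\to[-1,1]\ :\ Q_X(|h|)\le w\},$$
$$\|f\|_w=\max_{h\in\mathcal H_w}Q_X(fh)=\min_{u\ge0}\big\{uw+Q_X\big((|f|-u)_+\big)\big\}. \tag{2.2}$$
The two expressions agree, as one sees by taking $u$ to be an upper $w$-quantile of $|f|$, or $u=0$ if $w\ge1$. This seminorm is at most $w\|f\|_\infty$ and at most $\sqrt{w\,Q_X(f^2)}$.

The **regret** of $h$ for $f$ is $\|f\|_w-Q_X(fh)$. For $w=1$ and $\pm1$-valued $h$, it equals $2\mathcal E_Q(h)$.

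**Definition 2.** The **transfer entropy** $\varepsilon_k(w)$ is the infimum of all $\varepsilon$ for which some finitely supported distribution $\lambda$ on $\mathcal H_w$ satisfies
$$\lambda\{h:\ \|f\|_w-Q_X(fh)\le\varepsilon\}\ge2^{1-k}\qquad\text{for all }f\in\mathcal F_k .$$
With $\mathcal K=\{1,2,4,\dots\}\cap[1,2n)$, we set $\Sigma(w)=\sum_{k\in\mathcal K}\varepsilon_k(w)$.

The regrets for $f$ and $-f$ add up to $2\|f\|_w$, and $h=0$ is allowed. Hence
$$\varepsilon_1(w)=\sup_{f\in\mathcal F_1}\|f\|_w. \tag{2.3}$$
Ordinary covers also bound $\varepsilon_k$:
$$\mathcal F_k\text{ is covered by }2^{k-1}\text{ sets of }\|\cdot\|_w\text{-diameter}\le\delta\quad\Longrightarrow\quad\varepsilon_k(w)\le2\delta. \tag{2.4}$$
To see this, take an optimal $h$ for one member of each set, and let $\lambda$ be uniform on these.

**Example 1 (One target point).** If $Q_X=\delta_x$, two classifiers suffice, so $\varepsilon_k(1)=0$ for $k\ge2$. Then $\Sigma(1)=\sup_{f\in\mathcal F_1}|f(x)|$, the modulus of continuity of [14].

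### 2.4. Classification Regimes

**(FIX)** The pair $(P_X,Q_X)$ is fixed and arbitrary.

**(EXP)** Fix a closed set $\mathcal X_0\subset\mathcal X$, $0<\gamma<\infty$ and $0<C_\gamma<1$. The marginals range over all pairs with $Q_X(\mathcal X_0)=1$ and **transfer-exponent** $\gamma$, meaning that
$$P_X(B(x,r))\ge C_\gamma r^\gamma Q_X(B(x,r))\quad\text{for }Q_X\text{-a.e. }x\text{ and all }r\in(0,1]. \tag{2.5}$$
We write $R_{\beta,\gamma}=\sup R_\beta(P_X,Q_X)$ over these pairs.

The rate under (EXP) depends on how much target mass can be shattered without the data revealing the signs.

**Definition 3.** A **$t$-witness of mass $w\in(0,1]$** consists of points $z_1,\dots,z_m\in\mathcal X_0$, a measure $P'$ with $P'(\mathcal X)\le1$, and functions $f_\sigma\in\mathcal F$ indexed by $\sigma\in\{-1,1\}^m$. With $Q'=\frac wm\sum_i\delta_{z_i}$, they must satisfy:

1. $P'(B(z_i,r))\ge r^\gamma Q'(B(z_i,r))$ for all $i$ and $r\in(0,1]$;
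2. $\sigma_if_\sigma(z_i)\ge t$ for all $i$ and $\sigma$;
3. $n_PP'(f_\sigma^2)+n_QQ'(f_\sigma^2)\le m$ for all $\sigma$.

The **hidden mass** $W(t)$ is the supremum of such $w$, or $0$ if there is none. We set
$$\Psi=\sup_{0<t\le1}\ t\cdot\min\{t^\beta,W(t)\}.$$

**Example 2 (No source data).** Let $n_P=0$, and let $V(t)$ be the largest $m$ for which condition 2 can hold. This is the fat-shattering dimension at level zero. By convexity we can take $f_\sigma(z_i)=\sigma_it$, so $W(t)=\min\{1,V(t)/(n_Qt^2)\}$.

We use two assumptions under (EXP), one for each direction. Neither is needed under (FIX).

**Assumption 1 (Doubling support).** For all $y\in\mathcal X$ and $r>0$, the set $B(y,4r)\cap\mathcal X_0$ is a union of at most $D$ Borel sets of diameter at most $r$.

This holds for every subset of a Euclidean space, and does not restrict the measures.

**Assumption 2 (Cutoffs).** There is $c_0\in(0,1]$ with the following property. For all $f\in\mathcal F$ and $z\in\mathcal X_0$, some $g\in\mathcal F$ has a zero in $\mathcal X_0$ and satisfies $|g|\le|f|$ and $|g(z)|\ge c_0|f(z)|$.

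This holds if $\mathcal F$ has a common zero in $\mathcal X_0$. It also holds for Hölder and Sobolev balls on the cube, with $g=c\,x_1f$ or $g=c(1-x_1)f$. It excludes degenerate models such as the constants, and is used only for witnesses with $m=1$.

Under (EXP), constants $c,C>0$ may depend on $\beta,C_\beta,\gamma,C_\gamma,D$ and $c_0$. In Theorems 1 and 2 they do not otherwise depend on $\mathcal F$.

## 3. Results Overview

### 3.1. Minimax Lower-Bounds

**Theorem 1 (Lower-bounds).** *Let $\mathcal F$ be any model.*

- *(FIX): For every pair of marginals, $\;R(P_X,Q_X)\ge\frac1{80}\max_{k\in\mathcal K}\varepsilon_k(1)$.*
- *(EXP): Under Assumption 2, $\;R_{\beta,\gamma}\ge c\,\Psi$ for every $\beta\ge0$.*

### 3.2. Minimax Upper-Bounds

**Theorem 2 (Upper-bounds).** *Let $\mathcal F$ be any model.*

- *(FIX): For every pair of marginals, $R(P_X,Q_X)\le C\sum_{k\in\mathcal K}\varepsilon_k(1)$ with a universal $C$. For every $\beta\ge0$, with $C=C(\beta)$,*
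$$R_\beta(P_X,Q_X)\le C\inf_{w>0}\Big\{\Sigma(w)+C_\beta\big(\Sigma(w)/w\big)^{1+\beta}\Big\}. \tag{3.1}$$
- *(EXP): Under Assumption 1, for every $\beta\ge0$,*
$$R_{\beta,\gamma}\le C\,\Psi\,L^{\max\{9,\,1+\beta\}},\qquad L=\log(8n/\Psi).$$

Suppose some $f\in\mathcal F$ is nonzero at a point $z\in\mathcal X_0$. The witness $P'=Q'=\delta_z/n$ then gives $\Psi\ge c(\mathcal F,\beta)/n$, so $L=O(\log 2n)$. If there is no such $f$, both $\Psi$ and the risk vanish.

Thus $\Psi$ is the minimax rate under (EXP) up to logarithms. Under (FIX), $R(P_X,Q_X)$ is determined within one logarithm, and within constants whenever the $\varepsilon_k(1)$ decay geometrically away from their maximum.

**Remark 1 (Sharpness).** Under (FIX), the sum can exceed the maximum by a factor of order $\log n$, and either one can be the true order of $R$. Convexity cannot be weakened to star-shapedness. Appendix B gives the examples.

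### 3.3. Explicit Rates for Sobolev Balls

Let $\mathcal X=\mathcal X_0=[0,1]^d$ with the $\ell_\infty$ metric. For $1\le p\le\infty$, $s>d/p$ and a radius $C_s>0$, take
$$\mathcal F=\{f\text{ continuous}:\ \|f\|_{W^{s,p}}\le C_s,\ \|f\|_\infty\le1\}.$$
Define
$$\alpha=\min\{1,s-d/p\},\qquad \gamma_*=\frac{\alpha d}{s-\alpha}\in(0,\infty],\qquad d_0=2+\beta+\frac ds .$$

**Theorem 3.** *The following hold with constants independent of $n_P$ and $n_Q$.*

- *If $\gamma<\gamma_*$, then*
$$R_{\beta,\gamma}\asymp\Big(n_P^{d_0/(d_0+\gamma/s)}+n_Q\Big)^{-(1+\beta)/d_0}.$$
- *If $\gamma\ge\gamma_*$, let*
$$t_n=\min\Big\{n_P^{-\frac1{2+\beta+\gamma/\alpha}},\ \big(n_P^{\gamma_*/\gamma}n_Q^{1-\gamma_*/\gamma}\big)^{-\frac1{2+\beta+\gamma_*/\alpha}},\ n_Q^{-\frac1{d_0}}\Big\},$$
*where a negative power of $0$ is $+\infty$. Then $c\,t_n^{1+\beta}\le R_{\beta,\gamma}\le C_\epsilon n^\epsilon t_n^{1+\beta}$ for every $\epsilon>0$. If $\gamma>\gamma_*$ and $s>1+d/p$, then $R_{\beta,\gamma}\asymp t_n^{1+\beta}$.*

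For $p=\infty$ and $s\le1$ we have $\gamma_*=\infty$, and the theorem reduces to (1.1). For finite $p$ and $s\le1$ we have $\gamma_*=sp-d$. So (1.1) persists over the larger Sobolev ball when $p>(d+\gamma)/s$, and fails when $d/s<p<(d+\gamma)/s$.

**Remark 2 (Benefit of target labels).** Take $d=s=\beta=1$ and $p=\gamma=2$, with $n_Q\asymp n_P^{4/7}$. Either sample alone gives the rate $n_P^{-2/7+o(1)}$. Together they give $n_P^{-11/35+o(1)}$.

## 4. Lower Bound Analysis

Let $\Pi_f$ be the law of the data. Its density with respect to $\Pi_0$ is $\prod_i(1+Y_if(X_i))$. Therefore
$$\mathbb E_{\Pi_0}\Big(\frac{d\Pi_f}{d\Pi_0}\Big)^2\le e^{\mu(f^2)},\qquad \mathrm{KL}(\Pi_f\|\Pi_0)\le\mu(f^2). \tag{4.1}$$

### 4.1. Lower Bound for (FIX)

Take a learner with maximal risk less than $A$, and let $f\in\mathcal F_k$. Under $\Pi_{f/4}$, the regret of $\hat h$ for $f$ is eight times its excess error. By Markov's inequality, the event $G_f$ that this regret is at most $80A$ has probability at least $0.9$. By Cauchy–Schwarz and (4.1),
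$$\Pi_0(G_f)\ge0.81\,e^{-k/16}.$$

For $k\ge2$ the right side is at least $2^{1-k}$, so we take $\lambda$ to be the law of $\hat h$ under $\Pi_0$. Since $\mathcal F$ is totally bounded, $\hat h$ can be rounded to finitely many values while changing all the $Q_X(f\hat h)$ arbitrarily little. Hence $\varepsilon_k(1)\le80A$.

For $k=1$ the right side exceeds $1/2$, so $G_f$ and $G_{-f}$ intersect. Adding the two regrets gives $Q_X(|f|)\le80A$, and (2.3) concludes. ∎

### 4.2. Lower Bound for (EXP)

Fix a $t$-witness of mass $w$.

**Conditional distributions.** If $m\ge2$, let $x_\circ=z_m$ and $m'=m-1$. For $\sigma\in\{-1,1\}^{m'}$, let $g_\sigma$ be the convex combination of $f_{(\sigma,1)}$ and $f_{(\sigma,-1)}$ that vanishes at $x_\circ$.

If $m=1$, let $m'=1$ and apply Assumption 2 to $f_1$ at $z_1$. This gives $g$ with a zero $x_\circ$, and we may assume $g(z_1)>0$. Set $g_{\pm1}=\pm g$.

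In both cases $m'\ge m/2$, $g_\sigma(x_\circ)=0$, and $\sigma_ig_\sigma(z_i)\ge c_0t$ for $i\le m'$. Condition 3 also holds for $g_\sigma$.

**Marginals.** Let $\theta=\min\{1/16,\ 1-C_\gamma,\ C_\beta(c_0t)^\beta/w\}$, and define
$$Q_X=\theta Q'+(1-\theta w)\delta_{x_\circ},\qquad P_X=\theta P'+(1-\theta P'(\mathcal X))\delta_{x_\circ}.$$
A ball containing $x_\circ$ has source mass at least $1-\theta\ge C_\gamma$. For the other balls centered on the target support, (2.5) follows from condition 1.

**Noise condition.** We have $Q_X(0<|g_\sigma|\le y)\le\theta w\,\mathbf 1\{y\ge c_0t\}\le C_\beta y^\beta$.

**Concluding.** Draw $\sigma$ uniformly. By independence of its coordinates and (4.1),
$$\sum_{i\le m'}I(\sigma_i;\text{data})\le I(\sigma;\text{data})\le\max_\sigma\mu(g_\sigma^2)\le\theta m\le2\theta m'.$$
Pinsker's inequality gives $\mathbb P(\hat h(z_i)\ne\sigma_i)\ge\frac12-\sqrt{I(\sigma_i;\text{data})/2}$. The average of these probabilities is therefore at least $\frac12-\sqrt\theta\ge\frac14$. The Bayes risk is at least
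$$c_0t\cdot\frac{\theta w}m\cdot\frac{m'}4\ge\frac{c_0t\,\theta w}8\ge c\,t\min\{t^\beta,w\}.$$
Taking the supremum over witnesses proves Theorem 1. ∎

## 5. Upper-bound Analysis

We bound the Bayes risk of every prior. The difference between the truth and a posterior draw is subgaussian in the geometry of $\mu$. Averaging it conditionally on $k$ bits makes its squared $\mu$-norm of order $k$, and convexity keeps the average inside the model. We can then halve the number of bits at a cost of order $\varepsilon_k$, and repeat. This gives the following bound.

**Proposition 1.** *For all $w>0$ and $q\ge1$,*
$$\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_w^q\le C_q\,\Sigma(w)^q.$$
*This remains true if any other probability measure replaces $Q_X$ in $\mathcal H_w$, in (2.2) and in the regret, with $\mu$ unchanged.*

Under (EXP), a large transfer entropy produces a witness. Call $f,g$ **$(u,v)$-separated** if $Q_X(|f-g|>u)\ge v$.

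**Proposition 2.** *Let Assumption 1 hold and let the marginals be as in (EXP). Let $k\in\mathcal K$, $u\in(0,2]$ and $v\in(0,1]$. If $\mathcal F_k$ contains $N$ pairwise $(u,v)$-separated functions, where $2\le N\le2^k$, then*
$$W(u/8)\ge\frac{c\,v\log N}{k\,\Lambda^6},\qquad\Lambda=\log\frac{8n}{uv}.$$

### 5.1. Proof of Theorem 2

**(FIX).** Classify by the sign of $\hat f$, and let $e=\hat f-f$. A mistake at $x$ forces $|f(x)|\le|e(x)|$.

Let $u$ attain the minimum in (2.2) for $e$, so that $u\le\|e\|_w/w$. If $2u<|f|\le|e|$, then $|f|\le2(|e|-u)$. Splitting the mistakes at $|f|=2u$ and using (2.1),
$$\mathcal E_Q(\hat h)\le C_\beta(2u)^{1+\beta}+2Q_X\big((|e|-u)_+\big)\le C_\beta\big(2\|e\|_w/w\big)^{1+\beta}+2\|e\|_w .$$
Proposition 1 with $q=1+\beta$ gives (3.1). The bound on $R$ is the case $\beta=0$, $C_\beta=w=1$.

**(EXP).** Fix a pair of marginals and $k\in\mathcal K$, and let $\tau=\Psi^{1/(1+\beta)}$. By the definition of $\Psi$,
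$$W(t)\le\Psi/t\qquad\text{for all }t>\tau. \tag{5.1}$$
Let $u_j=2^{j+4}\tau$, and consider those $j\ge0$ with $u_j\le2$. There are at most $2L$ of them. Put $v_j=AL^7\Psi/u_j$, for a large constant $A$.

We claim that a $(u_j,v_j)$-separated subset of $\mathcal F_k$ has at most $2^{(k-1)/(2L)}$ elements. This is trivial if $v_j>1$. Otherwise, a counterexample lets us apply Proposition 2 with $N=\lfloor2^{(k-1)/(2L)}\rfloor+1$. Here $\log N\ge ck/L$ and $\Lambda\le L$. We get $W(u_j/8)\ge cA\Psi/u_j$, which contradicts (5.1) for large $A$.

For each $j$, a maximal separated subset now partitions $\mathcal F_k$ into cells within which $Q_X(|f-g|>2u_j)\le2v_j$. The common refinement of these partitions has at most $2^{k-1}$ cells. For $f,g$ in one of its cells,
$$Q_X\big((|f-g|-2u_0)_+\big)\le\sum_j2u_j\cdot2v_j\le CL^8\Psi .$$
By (2.2) and (2.4), $\varepsilon_k(w)\le C(\tau w+L^8\Psi)$.

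Choose $w=L^8\tau^\beta$ and sum over the $O(L)$ values of $k$. This gives $\Sigma(w)\le CL\tau w=CL^9\Psi$. Then (3.1) yields $R_\beta\le C(L^9+L^{1+\beta})\Psi$. ∎

### 5.2. Supporting Lemmas

Call a finitely valued random function $\Delta\in\mathcal F$ **$\xi$-subgaussian**, for $\xi\ge0$, if
$$\mathbb E\,e^{\mu(\phi\Delta)}\le e^{\mu(\phi^2)+\xi}\qquad\text{for all Borel }\phi:\mathcal X\to[-1,1].$$

**Lemma 1 (Posterior differences).** *Draw $f$ from a finitely supported prior on $\mathcal F$, then the data from $\Pi_f$, then $f'$ from the posterior. Then $\Delta=(f-f')/2$ is $0$-subgaussian.*

*Proof.* Convexity and symmetry give $\Delta\in\mathcal F$. Let $S=\sum_i\phi(X_i)Y_i$. Since $e^y\le1+y+y^2$ on $[-1,1]$, independence gives
$$\mathbb E\big[e^{\pm(S-\mu(\phi f))}\mid f\big]\le e^{\mu(\phi^2)}.$$
The pair $(f',\text{data})$ has the same law as $(f,\text{data})$, so the same holds for $f'$. Now write
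$$\mu(\phi\Delta)=\tfrac12\big(\mu(\phi f)-S\big)+\tfrac12\big(S-\mu(\phi f')\big)$$
and apply Cauchy–Schwarz. ∎

**Lemma 2 (Conditional means).** *Let $\Delta$ be $\xi$-subgaussian, let $H$ be finitely valued, and let $g=\mathbb E[\Delta\mid H]$. Then $g\in\mathcal F$ and*
$$\mathbb E\,\mu(g^2)\le4I(\Delta;H)+4\xi.$$

*Proof.* Convexity gives $g\in\mathcal F$. Fix a value $h$ of $H$, let $g_h$ be the corresponding value of $g$, and take $\phi=g_h/2$. The Donsker–Varadhan inequality gives
$$\tfrac12\mu(g_h^2)=\mathbb E[\mu(\phi\Delta)\mid H=h]\le\mathrm{KL}\big(\mathbb P_{\Delta\mid H=h}\,\|\,\mathbb P_\Delta\big)+\tfrac14\mu(g_h^2)+\xi.$$
Rearrange and average over $h$. ∎

**Lemma 3 (Chaining).** *If $\Delta$ is $\xi$-subgaussian, then $\mathbb E\|\Delta\|_w\le\sqrt{9+4\xi}\;\Sigma(w)$.*

*Proof.* Fix $\delta>0$. For each $k\in\mathcal K$, let $\lambda_k$ satisfy Definition 2 with $\varepsilon=\varepsilon_k(w)+\delta$. Going down through $\mathcal K$, we construct finitely valued random functions $g_k\in\mathcal F$ such that
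$$\mathbb E[\Delta\mid g_k]=g_k,\qquad\mathbb E\,\mu(g_k^2)\le(8+4\xi)k. \tag{5.2}$$
For the largest $k$, take $g_k=\Delta$. This satisfies (5.2) because $\mu(\Delta^2)\le n\le k$.

Given $g_k$, let $s_k=\max\{1,\sqrt{\mu(g_k^2)/k}\}$. Then $g_k/s_k\in\mathcal F_k$, and (5.2) gives $\mathbb Es_k\le\sqrt{9+4\xi}$.

If $k\ge2$, draw $H$ from $\lambda_k$ conditioned on having regret at most $\varepsilon_k(w)+\delta$ for $g_k/s_k$. Make this draw independently of $\Delta$ given $g_k$. Define
$$g_{k/2}=\mathbb E[\Delta\mid H].$$
The law of $H$ given $\Delta$ is at most $2^{k-1}\lambda_k$. Therefore
$$I(\Delta;H)\le\mathbb E\,\mathrm{KL}(\mathbb P_{H\mid\Delta}\|\lambda_k)\le k.$$
Lemma 2 gives $\mathbb E\mu(g_{k/2}^2)\le4k+4\xi\le(8+4\xi)k/2$. Together with the tower property, this proves (5.2) for $k/2$.

Since $H\in\mathcal H_w$,
$$\mathbb E\|g_{k/2}\|_w\ge\mathbb E\,Q_X(g_{k/2}H)=\mathbb E\,Q_X(\Delta H)=\mathbb E\,Q_X(g_kH)\ge\mathbb E\|g_k\|_w-(\varepsilon_k(w)+\delta)\,\mathbb Es_k .$$
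The second equality uses (5.2) and conditional independence. The last inequality uses that regret scales linearly with the function.

Finally, (2.3) gives $\mathbb E\|g_1\|_w\le\varepsilon_1(w)\,\mathbb Es_1$. Sum these inequalities and let $\delta\to0$. ∎

The next lemma is the only place where (2.5) enters the upper-bound. Write $P_{z,r}=P_X(\,\cdot\mid B(z,r))$.

**Lemma 4 (Bounded overlap).** *Let Assumption 1 hold.*

*(a) For every finite measure $\nu$ on $\mathcal X_0$, every $y\in\mathcal X$ and every $r>0$,*
$$\int_{B(y,4r)}\frac{d\nu(x)}{\nu(B(x,r))}\le D.$$

*(b) Under (EXP), $\int P_{z,r}\,dQ_X(z)\le(D/C_\gamma)\,r^{-\gamma}P_X$ for all $r\in(0,1]$.*

*Proof.* A set of diameter at most $r$ lies in $B(x,r)$ for each of its points $x$, so it contributes at most $1$ to the integral in (a).

The measure in (b) has $P_X$-density $y\mapsto\int_{B(y,r)}dQ_X(z)/P_X(B(z,r))$. Apply (2.5) and then (a). ∎

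We also use the generalized Sauer lemma of Alon, Ben-David, Cesa-Bianchi and Haussler [21], in the following form (see [22, Theorem 12.8]).

**Lemma 5.** *Let $0<u\le2$, and let $G\subset[-1,1]^M$ consist of at least two vectors, at pairwise $\ell_\infty$ distance greater than $u$. There are a set $S$ of coordinates and levels $(y_i)_{i\in S}$ such that, for a universal $c>0$,*
$$|S|\ge\max\{1,\ c\log|G|/\log^2(4M/u)\},$$
*and for each $\sigma\in\{-1,1\}^S$ some $g_\sigma\in G$ satisfies $\sigma_i(g_\sigma(i)-y_i)\ge u/8$ for all $i\in S$.*

### 5.3. Proof of Proposition 1

Let $\mathcal G\subset\mathcal F$ be a finite $\delta$-net in the supremum norm. Fix a prior on $\mathcal G$, and let $f,f',\Delta$ be as in Lemma 1.

Suppose the event $\{\|\Delta\|_w>y\}$ has probability $\pi>0$. Conditioned on this event, $\Delta$ is $\log(1/\pi)$-subgaussian. Lemma 3 then gives
$$y^2\le\big(9+4\log(1/\pi)\big)\,\Sigma(w)^2.$$
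Integrating this Gaussian tail bound yields $\mathbb E\|f'-f\|_w^q\le C_q\Sigma(w)^q$.

So every prior on $\mathcal G$ admits a randomized estimator, with values in $\mathcal G$, whose average risk is at most $C_q\Sigma(w)^q$. The risk vectors of such estimators form a convex subset of $\mathbb R^{\mathcal G}$. By the separating hyperplane theorem, one estimator has risk at most $C_q\Sigma(w)^q+\delta$ at every point of $\mathcal G$.

Moving $f$ by $\delta$ in the supremum norm changes $\Pi_f$ by at most $n\delta$ in total variation. It changes the loss, which is bounded by $2^q$, by at most $q2^{q-1}\delta$. Let $\delta\to0$.

No step used a relation between $\mu$ and the measure defining $\|\cdot\|_w$, which proves the last sentence of the proposition. ∎

### 5.4. Proof of Proposition 2

**Attaching source mass to each target point.** Let $r_j=2^{-j}$, and let $J\ge1$ be the least integer with $r_J^\gamma\le1/n$. Then $J\le C\Lambda$. For $Q_X$-a.e. $z$, define
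$$\nu_z=\sum_{j=1}^Jr_j^\gamma P_{z,r_j}+r_J^\gamma\delta_z,\qquad\chi_f(z)=n_P\,\nu_z(f^2)+n_Qf(z)^2 .$$
We have $\nu_z(\mathcal X)\le C$. By Lemma 4(b), every $f\in\mathcal F_k$ satisfies
$$Q_X(\chi_f)\le CJ\mu(f^2)+1\le C_1\Lambda k.$$

**Sampling target points.** Draw $z_1,\dots,z_M$ independently from $Q_X$, where $M=\lceil6\log N/v\rceil$. With probability at least $1-N^2e^{-vM}\ge15/16$, every two of the $N$ functions differ by more than $u$ at some $z_i$.

Call a function *cheap* if $\sum_i\chi_f(z_i)\le8C_1\Lambda kM$. Each of the $N$ functions is cheap with probability at least $7/8$. Hence, with probability at least $3/4$, more than half of them are cheap.

Fix a sample on which both events occur. At least $\max\{2,\sqrt N\}$ of the functions are then cheap.

**Shattering.** Apply Lemma 5 to the cheap functions. It gives a set $S$ of sample points, necessarily distinct, with
$$c\log N/\Lambda^2\le|S|\le\min\{M,k\}.$$
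The bound by $k$ holds because $2^{|S|}\le N$. The functions $f_\sigma=(g_\sigma-g_{-\sigma})/2$ belong to $\mathcal F$ and satisfy $\sigma_zf_\sigma(z)\ge u/8$ for $z\in S$. They are cheap, since $\chi_f$ is convex and even in $f$.

**Restoring the transfer-exponent.** Write $\#(x,r)=|S\cap B(x,r)|$. Lemma 4(a), applied to counting measure on $S$ and summed over $y\in S$, gives
$$\sum_{x\in S}\frac{\#(x,4r_j)}{\#(x,r_j)}\le D|S|\qquad\text{for each }j.$$
By Markov's inequality, there is $S'\subset S$ of size $m\ge|S|/2$ such that $\#(x,4r_j)\le2JD\,\#(x,r_j)$ for all $x\in S'$ and $j\le J$. For a small constant $c_1$, set
$$\zeta=\frac{c_1m}{\Lambda kM},\qquad P'=\zeta\sum_{z\in S}\nu_z,\qquad Q'=\frac{\zeta}{4^\gamma\,2JD}\sum_{z\in S'}\delta_z .$$
Since $m\le\min\{M,k\}$, we have $\zeta m\le c_1$. So both measures have mass at most $1$.

Let $x\in S'$ and $r\in(0,1]$. If $r\ge2r_J$, choose $j\le J$ with $2r_j\le r<4r_j$. Then
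$$P'(B(x,r))\ge\zeta r_j^\gamma\,\#(x,r_j)\ge\frac{\zeta r^\gamma}{4^\gamma\,2JD}\,\#(x,r)\ge r^\gamma Q'(B(x,r)).$$
If $r<2r_J$, the atoms of the $\nu_z$ give $P'(B(x,r))\ge\zeta r_J^\gamma\,\#(x,r)\ge r^\gamma Q'(B(x,r))$.

**Concluding.** For small $c_1$, cheapness gives
$$n_PP'(f_\sigma^2)+n_QQ'(f_\sigma^2)\le8C_1\zeta\Lambda kM\le m.$$
Extend sign patterns from $S'$ to $S$ arbitrarily. We obtain a $(u/8)$-witness of mass
$$Q'(\mathcal X)\ge\frac{c\,m^2}{\Lambda^2kM}\ge\frac{c\,v\log N}{k\,\Lambda^6}.\qquad∎$$

## Final Remarks

For convex models, local information bounds describe covariate-shift up to logarithms, and under a transfer-exponent a hypercube of regression functions is nearly least favorable.

Three questions remain open. Our learner knows the marginals and comes from a minimax argument, whereas the $k$-NN rule of [1] needs only the class parameters; we do not show that this knowledge can be dropped for general models. The power of the logarithm under (EXP) is not optimized. Finally, for one fixed pair of marginals we prove a matching lower-bound only without the noise condition. With it, the match is over the class (EXP).

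## References

1. S. Kpotufe and G. Martinet. Marginal singularity, and the benefits of labels in covariate-shift. *Ann. Statist.*, 2021. arXiv:1803.01833.
2. R. Pathak, C. Ma and M. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. *ICML*, 2022.
3. N. Galbraith and S. Kpotufe. Classification tree pruning under covariate shift. arXiv:2305.04335.
4. H. Reeve, T. Cannings and R. Samworth. Adaptive transfer learning. *Ann. Statist.*, 2021.
5. J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003.
6. P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.
7. Y. Wang, N. Deb and D. Mukherjee. Phase transition in nonparametric minimax rates for covariate shifts on approximate manifolds. arXiv:2507.00889.
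8. L. Zhou and Y. Yang. On a synergistic learning phenomenon in nonparametric domain adaptation. arXiv:2511.17009.
9. S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.
10. R. Pathak, M. Wainwright and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, 2024.
11. L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
12. Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
13. M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory*, 2023.
14. D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
15. A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.
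16. F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.
17. J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.
18. D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
19. A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
20. A. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
21. N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.
22. M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
23. D. Edmunds and H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press, 1996.

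## Appendix A. Proof of Theorem 3

### A.1. An Upper Bound without Logarithms

Write $[f]_\alpha$ for the $\alpha$-Hölder seminorm on $\mathcal X$.

**Proposition 3.** *Let Assumption 1 hold. Let $a>0$, $0\le b\le a$ and $\alpha\in(0,1]$, and set $\kappa=b\gamma/\alpha$. Suppose that, for every $k$, $\mathcal F$ has a cover by $2^{k-1}$ sets of $\|\cdot\|_\infty$-diameter $O(k^{-a})$, and another by $2^{k-1}$ sets of $[\cdot]_\alpha$-diameter $O(k^{-b})$. Let $t\in(0,1]$ solve*
$$t^{2+\beta}=\max_{1\le m\le t^{-1/a}}\ \frac m{n_P\,t^{\gamma/\alpha}m^\kappa+n_Q}, \tag{A.1}$$
*where $m$ is real. If $\kappa\ne1$, then $R_{\beta,\gamma}\le Ct^{1+\beta}$.*

*Proof.* The right side of (A.1) is continuous and nonincreasing in $t$, and equals $1/n$ at $t=1$. So there is a unique solution. Set $w=t^\beta$ and
$$A_k=k^{-a},\qquad B_k=\Big(\frac k{wn_Q}\Big)^{1/2},\qquad E_k=\Big(\frac{k^{1-\kappa}}{wn_P}\Big)^{1/(2+\gamma/\alpha)}.$$
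We claim that
$$\varepsilon_k(w)\le Cw\min\{A_k,B_k,E_k\}.$$
The bound by $A_k$ follows from the first cover and (2.4). The bound by $B_k$ follows from $Q_X(f^2)\le k/n_Q$ on $\mathcal F_k$.

For $E_k$, put $r=(E_kk^b)^{1/\alpha}$. If $r>1$, then $E_k>A_k$ and there is nothing to prove. Otherwise, let $g$ be the difference of two members of $\mathcal F_k$ lying in one set of the second cover. Then
$$|g(z)|\le\sqrt{P_{z,r}(g^2)}+Cr^\alpha k^{-b}.$$
By Lemma 4(b), the square of the first term has $Q_X$-integral at most $Ck/(n_Pr^\gamma)$. Therefore
$$\|g\|_w\le C\sqrt{wk/(n_Pr^\gamma)}+Cwr^\alpha k^{-b}=2CwE_k,$$
and (2.4) proves the claim.

If $k>t^{-1/a}$, then $A_k\le t$. Otherwise (A.1) gives $k\le t^{2+\beta}(n_Pt^{\gamma/\alpha}k^\kappa+n_Q)$, so $B_k$ or $E_k$ is at most $2t$.

Along dyadic $k$, each of the three sequences is geometric with ratio different from $1$, unless it is identically infinite. Its terms of size at most $2t$ therefore sum to $O(t)$. Hence $\Sigma(w)\le Cwt$, and (3.1) concludes. ∎

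### A.2. Solving (A.1)

Take $a=s/d$ and $b=(s-\alpha)/d$, so that $\kappa=\gamma/\gamma_*$.

If $\kappa\le1$, the maximum is attained at $m=t^{-d/s}$. Equation (A.1) becomes $t^{d_0}(n_Pt^{\gamma/s}+n_Q)=1$. This gives the first rate of Theorem 3, which does not involve $\alpha$.

If $\kappa>1$, the ratio in (A.1) is within a factor $2$ of
$$\min\{m^{1-\kappa}/(n_Pt^{\gamma/\alpha}),\ m/n_Q\}.$$
The first term decreases in $m$ and the second increases. The maximum over $m$ is thus the least of three values: the first term at the left end, the value where they cross, and the second term at the right end. So
$$t^{2+\beta}\asymp\min\Big\{\frac{t^{-\gamma/\alpha}}{n_P},\ \frac{t^{-\gamma_*/\alpha}}{n_P^{1/\kappa}n_Q^{1-1/\kappa}},\ \frac{t^{-d/s}}{n_Q}\Big\},$$
that is, $t\asymp t_n$. The two formulas agree at $\kappa=1$, because $(d+\gamma_*)/s=\gamma_*/\alpha$.

### A.3. Upper Bound

We use the classical entropy estimate for compact embeddings [23, Section 3.3]. If $0\le\alpha'\le1$ and $\alpha'<s-d/p$, then a ball of $W^{s,p}([0,1]^d)$ is covered by $2^{k-1}$ balls of radius $O(k^{-(s-\alpha')/d})$ in the $\alpha'$-Hölder norm. Here $\alpha'=0$ means the supremum norm.

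If $s>1+d/p$ and $\gamma\ne\gamma_*$, Proposition 3 applies with $\alpha=1$.

In the other cases, apply it with $\alpha'<\alpha$ close to $\alpha$. For $\gamma<\gamma_*$, the resulting $\kappa$ is still below $1$ and the rate is unchanged. For $\gamma\ge\gamma_*$, it is above $1$, and the exponents tend to those of $t_n$ as $\alpha'\uparrow\alpha$. This costs at most a factor $C_\epsilon n^\epsilon$.

### A.4. Lower Bound

Let $t$ solve (A.1) with the parameters of Section A.2, and let $m_*$ attain the maximum. Put $m=\lfloor m_*^{1/d}\rfloor^d$. Split the cube into $m$ equal cubes with centers $x_i$, and set
$$r=\tfrac14(tm^b)^{1/\alpha},\qquad z_i=x_i+re_1 .$$
Since $t\le m^{-s/d}$, we have $4r\le m^{-1/d}$. Let $\ell=m^{-1/d}$ if $s-d/p\ge1$, and $\ell=4r$ otherwise.

**Conditional distributions.** Fix a smooth $\varphi$ supported in $(-\frac12,\frac12)^d$ and equal to the first coordinate on $[-\frac14,\frac14]^d$. Define
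$$f_\sigma(x)=c_2\,\ell^{s-d/p}m^{-1/p}\sum_i\sigma_i\,\varphi\big((x-x_i)/\ell\big).$$
The sum has $W^{s,p}$-norm at most $C\ell^{d/p-s}m^{1/p}$. For integer orders this follows from scaling and disjoint supports, and for other orders from interpolation. So $f_\sigma\in\mathcal F$ for small $c_2$. With either choice of $\ell$,
$$f_\sigma(x_i)=0,\qquad f_\sigma(z_i)=\sigma_ic_2t/4.$$

**Marginals.** For a small constant $c_3$, take
$$w=c_3t^\beta,\qquad P'=\frac{2w}m\sum_i(\delta_{x_i}+r^\gamma\delta_{z_i}).$$
The mass of $P'$ is at most $4w\le1$.

A ball around $z_i$ of radius less than $r$ contains no other $z_j$, so the atom at $z_i$ gives condition 1 of Definition 3. Now consider a ball of radius at least $r$, and a grid row in direction $e_1$ where it contains $N\ge1$ of the $z_j$. In that row it contains at least $\max\{1,N-1\}\ge N/2$ of the $x_j$. Condition 1 follows again.

**Concluding.** By (A.1) and $m\le m_*\le2^dm$,
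$$n_PP'(f_\sigma^2)+n_QQ'(f_\sigma^2)\le2c_3t^{2+\beta}\big(n_Pt^{\gamma/\alpha}m_*^\kappa+n_Q\big)=2c_3m_*\le m$$
for small $c_3$. Hence $W(c_2t/4)\ge c_3t^\beta$ and $\Psi\ge ct^{1+\beta}$. Theorem 1 completes the proof. ∎

## Appendix B. Extensions and Examples

### B.1. The Regime (DM)

Let $\mathcal X_Q$ be a Borel set of full target measure, and let $\omega=\sup\{|f(x)|:f\in\mathcal F_1,\ x\in\mathcal X_Q\}$. We may assume $\omega>0$. By total boundedness, $\mathcal X_Q$ splits into finitely many Borel cells on each of which every $f\in\mathcal F$ oscillates by at most $\omega$.

Apply Proposition 1 with $q=\beta+2$ and $w=1$ to a point mass in each cell, and recall Example 1. This gives an estimator with $\mathbb E|\hat f(x)-f(x)|^{\beta+2}\le C\omega^{\beta+2}$ on $\mathcal X_Q$. Markov's inequality and a dyadic decomposition using (2.1) yield
$$\mathbb E\,\mathcal E_Q(\hat h)\le\int|f|\min\{1,C(\omega/|f|)^{\beta+2}\}\,dQ_X\le C\omega^{1+\beta}.$$

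For a Hölder ball, $|f(x)|=t$ forces $|f|\ge t/2$ on $B(x,ct^{1/\alpha})$. Under (DM) and (2.5), it follows that $\omega^{2+d/\alpha}(n_P\omega^{\gamma/\alpha}+n_Q)\le C$. This is the (DM) rate of [1].

### B.2. Both Ends under (FIX) Are Attained

Let $\mathcal X$ consist of blocks of sizes $2,4,\dots,2^J$. Let $P_X$ be uniform, $n_P=|\mathcal X|$ and $n_Q=0$, so that $\mu$ is counting measure. Let $Q_X$ spread mass $1/J$ uniformly over each block. Compare the full cube $[-1,1]^{\mathcal X}$ with its subset $\{f:\sum_j\max_{\text{block }j}|f|\le1\}$.

In both models, $\varepsilon_k(1)\le C/J$. Indeed, guess the signs on the blocks with $2^j\le k/2$, and abstain elsewhere. A correct guess has probability at least $2^{1-k}$. By Cauchy–Schwarz, its regret is at most $\sum_{2^j>k/2}J^{-1}\sqrt{k/2^j}\le C/J$.

In both models, $\varepsilon_k(1)\ge1/(8J)$ for $k\le2^{J-4}$. Indeed, put independent values $\pm1/4$ on the block of size $16k$, and zero elsewhere. By Hoeffding's inequality, a fixed $h$ has regret at most $1/(8J)$ with probability at most $e^{-2k}<2^{1-k}$.

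So in both models $\max_k\varepsilon_k(1)\asymp1/\log n$ and $\Sigma(1)\asymp1$. For the cube, $R\ge\frac12(1-1/n)^n$, because unsampled signs cannot be guessed. For its subset, $R\le\sup_fQ_X(|f|)\le1/J$.

### B.3. Convexity Is Needed

Let $P_X$ be uniform on $x_1,\dots,x_M$, with $M>n$ odd. Let $Q_X=\delta_z$ for a further point $z$, and let $n_Q=0$. Take all functions with
$$f(x_i)=\theta\sigma_i,\qquad f(z)=\theta\prod_i\sigma_i,\qquad\theta\in[0,1],\ \sigma\in\{-1,1\}^M.$$
This class is symmetric and star-shaped, and $\Sigma(1)=n^{-1/2}$. Yet $R=1/2$, since some $\sigma_i$ is always unobserved.
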